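# From first to last

Claude

*Autonomous unpublished manuscript*

### How adding noise can reverse tree-based variable importance for rare outcomes

**Abstract.** Li and Melikechi (2026) propose adding noise to categorical predictors so that tree-based importance scores stop favoring continuous ones. We show that this can reverse a correct ranking. Our example has independent binary predictors and an outcome of prevalence $n^{-\alpha}$, $1/2<\alpha<1$. One predictor is relevant, and its less common level is protective. The forest is infinite and examines $n^\mu$ predictors per node, $1<\mu<2\alpha$. Without noise, the relevant predictor is ranked first if only nodes holding a fixed fraction of the sample are split, and within a vanishing top fraction if trees are fully grown. With fresh noise for each tree, it is ranked last in both cases. If the irrelevant predictors are continuous instead, no response-blind transformation of the relevant column keeps it from being outranked by polynomially many of them.

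## 1. Introduction

Mean decrease impurity (MDI) is the standard importance score of classification and regression trees (CART; Breiman et al., 1984) and random forests (Breiman, 2001). It favors predictors that offer many splits (Strobl et al., 2007). Li and Melikechi (2026) prove several forms of this bias and propose *jittering*, which perturbs each categorical predictor by a little continuous noise. Independent irrelevant predictors then have exchangeable ranks, so their expected scores agree whatever their original types.

Equal treatment of irrelevant predictors does not guarantee that a relevant one scores above them. The experiments of Li and Melikechi suggest that jittering helps here too. One might therefore hope to prove that it never spoils a correct ranking, or that a better noise distribution would have this property.

In this paper, we show that jittering can spoil a ranking completely. We consider a rare binary outcome, with polynomially many cases but polynomially fewer than $\sqrt n$, and many independent binary predictors. One predictor changes the risk by a fixed factor, and its less common level has the lower risk. Under the node-size rule of Li and Melikechi, an ordinary infinite forest ranks this predictor first. After per-tree jittering, the same forest ranks it below every irrelevant predictor. Last place also holds for fully grown trees, and the results allow bootstrapping and feature subsampling. They require the number of predictors examined per node to lie, with polynomial margins, between $n$ and $\rho^{-2}$, where $\rho$ is the prevalence. For single-split trees, the reversal already occurs when the dimension is a small power of $n$.

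We then show that changing the noise is not a remedy. In the same regime, with one relevant binary predictor among continuous irrelevant ones, every response-blind transformation of the binary column fails. This happens at sample size $\rho^{-s}$ for each $1<s<2$, although any $s>1$ is enough to identify the predictor by other means.

**Related work.** The tendency of CART to split near the ends of a predictor's range is classical (Breiman et al., 1984, Section 11.8; Ishwaran, 2015; Cattaneo et al., 2022). The closest precursor of our mechanism is in Phelps et al. (2025). Studying prevalence estimates, they observe that a tree trained on a single case splits on a predictor in which that case is extreme, if there is one. We follow this behavior through an entire tree with polynomially many cases and determine which predictors receive the credit. Boulesteix et al. (2012) study how category frequencies affect the MDI of unperturbed predictors.

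Other known failures have different causes. The lower bounds of Tan et al. (2024) concern absent or very weak marginal signals. The max-selection bias of arXiv:2612.38959 comes from dependence among predictors. The failure in arXiv:2612.41815 occurs when the dimension diverges at a fixed sample size. Here the predictors are independent, the dimension is polynomial in $n$, and the marginal signal is easy to detect.

**Organization.** Section 2 states the results, Section 3 explains the mechanism, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2. Theory

### 2.1. Setup and notation

Fix $\pi_0,\pi_1>0$ with $\pi_0+\pi_1=1$, and distinct $r_0,r_1\ge0$ with $\pi_0r_0+\pi_1r_1=1$. The relevant predictor $Z_1$ and the response $Y$ take values in $\{0,1\}$, with
$$
\mathbb P(Z_1=z)=\pi_z,\qquad \mathbb P(Y=1\mid Z_1=z)=\rho\, r_z .
$$
We observe $n$ i.i.d. rows. A row is a *case* if $y_i=1$ and a *control* otherwise. The expected number of cases is $\kappa=n\rho$.

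There are $d-1$ further predictors, called *null*, which are i.i.d. and independent of $(Z_1,Y)$. In the *binary design* they are $Z_2,\dots,Z_d$, each distributed as $Z_1$. In the *mixed design* they are continuous variables $X_2,\dots,X_d$.

A tree gives the rows weights $w_i$, which are either all one or the multiplicities of a bootstrap sample of size $n$. Unless stated otherwise, our results cover both choices. A node $t$ is a set of rows of positive weight. Write $n_t$ for its total weight, $s_t$ for the weight of its cases, and $\bar y_t=s_t/n_t$. The *gain* from splitting $t$ into $P$ and $t\setminus P$ is $n_t$ times the decrease in variance impurity:
$$
G(t,P)=\frac{n_P\,n_{t\setminus P}}{n_t}\,(\bar y_P-\bar y_{t\setminus P})^2=\frac{(s_P-n_P\bar y_t)^2}{n_P(1-n_P/n_t)}. \tag{1}
$$
The Gini index gives the same trees and rankings.

Each node draws an independent uniform permutation of the predictors, whose first $m$ entries are its *candidates*. It uses the candidate with the best threshold split. Ties between candidates go to the earliest one, and ties within a predictor follow any fixed rule. A node is split if it is impure, some candidate can split it, and $n_t\ge cn$. The constant $c\in[0,1)$ is fixed. Taking $c>0$ gives the node-size rule in Theorem 2.2 of Li and Melikechi (2026), and $c=0$ gives fully grown trees.

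Jittering replaces $z_{ij}$ by $z_{ij}+u_{ij}$, where the $u_{ij}$ are independent and uniform on $(-\delta,\delta)$, with $0<\delta<1/2$. Bootstrap copies of a row share their noise. *One-time* jittering uses the same noise in every tree, and *per-tree* jittering redraws it.

Let $\Gamma_j$ be the total gain of a tree's splits on predictor $j$. Let $\mathcal S$ consist of the data and any noise shared by all trees. The MDI of predictor $j$ in the infinite forest is
$$
\Phi_n(j)=n^{-1}\,\mathbb E[\Gamma_j\mid\mathcal S].
$$
We take $\rho=n^{-\alpha}$, $m=\lfloor n^\mu\rfloor$ and $d=\lfloor n^\nu\rfloor$. Our main regime is
$$
\tfrac12<\alpha<1,\qquad 1<\mu<2\alpha,\qquad \mu\le\nu. \tag{2}
$$
It includes the common choices $m=d$ and $m\approx\sqrt d$.

### 2.2. The binary design

We first record what happens without noise. Put $v=\pi_0\pi_1(r_1-r_0)^2$.

**Theorem 2.1** (Correct ranking without noise). *Assume the binary design and (2), and do not jitter. Then*
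$$
\Phi_n(1)\ge(v-o_p(1))\,\rho^2m/d .
$$
*If $c>0$, then $\max_{j\ge2}\Phi_n(j)/\Phi_n(1)\overset{p}{\longrightarrow}0$, so $Z_1$ is ranked first with probability tending to one. If $c=0$, the fraction of predictors scoring at least $\Phi_n(1)$ is $O_p(1/(m\rho))=o_p(1)$.*

The next theorem concerns the same data and the same forest parameters.

**Theorem 2.2** (Reversal under jittering). *Assume the binary design and (2), and use per-tree jittering. For every $c\in[0,1)$,*
$$
\Phi_n(1)\le\Big(\frac{r_0+r_1}{2}+o_p(1)\Big)\frac{\rho}{d}
\qquad\text{and}\qquad
\min_{j\ge2}\Phi_n(j)\ge(1-o_p(1))\,\frac{\rho}{d}.
$$
*Consequently, if the less common level of $Z_1$ has the lower risk, then $Z_1$ is ranked strictly last with probability tending to one.*

The last assertion follows from the identity
$$
\frac{r_0+r_1}{2}=1-\Big(\pi_1-\frac12\Big)(r_1-r_0).
$$
For example, suppose one tenth of the population carries a marker that gives complete protection. After jittering, the marker asymptotically receives at most $5/9$ of the score of the lowest-ranked null predictor.

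For single-split trees, the dimension need only exceed the number of cases by a polynomial factor.

**Proposition 2.3** (Reversal in low dimension). *Assume the binary design with $1/2<\alpha<1$ and $1-\alpha<\nu<2\alpha$. Use unit weights, take $m=d$, and stop each tree after one split. Without jittering, $Z_1$ receives all the importance with probability tending to one. With per-tree jittering,*
$$
\max_{j\ge2}\frac{\Phi_n(1)}{\Phi_n(j)}\le\frac{r_0+r_1}{2}+o_p(1).
$$

Taking $\alpha$ close to one allows $d$ to be an arbitrarily small power of $n$.

### 2.3. The mixed design

We now ask whether a different perturbation could do better. A *preprocessing* of $Z_1$ replaces the column $(z_{11},\dots,z_{n1})$ by a vector in $\mathbb R^n$, which is then split at thresholds. This vector may be any measurable function of the column and of auxiliary randomness. The randomness is independent of the data, weights and node permutations, and may be shared among trees, redrawn for each tree, or both. The function may depend on $n$ and on the model parameters. Doing nothing and both forms of jittering are special cases.

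**Theorem 2.4** (Lower bound for every preprocessing). *Assume the mixed design and (2). For every $c\in[0,1)$ and every sequence of preprocessings of $Z_1$, the following hold.*

1. *A tree splits on predictor $1$ with probability $O(\kappa\log n/d)$, and $\mathbb E\,\Phi_n(1)=O(\rho\log n/d)$.*
2. *At least $(1-o_p(1))\,d\rho$ null predictors satisfy $\Phi_n(j)\ge1/(16d)$.*

*In particular, with probability tending to one, at least $d\rho/2$ null predictors outrank the relevant one.*

Here $d\rho$ grows polynomially in $n$. A predictor jittered once is a fixed continuous column, so the theorem also covers one-time jittering in the binary design.

The restriction $\alpha>1/2$ cannot be relaxed to any smaller exponent in the statement that trees miss the relevant predictor.

**Proposition 2.5** (Sharpness of the exponent). *Assume the mixed design with $0<\alpha<1/2$ and $0<\mu\le\nu$. Leave $Z_1$ unchanged or jitter it. Given that it is a candidate at the root, the root splits on it with probability tending to one.*

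To read these results as sample-size bounds, take $m=d=\rho^{-u}$ with $1<u<2$, and $n=\rho^{-s}$. If $1<s<u$, a tree almost never uses $Z_1$, however that column is preprocessed. If $s>2$, the root uses it without any preprocessing. Since $u$ can be arbitrarily close to $2$, preprocessing cannot improve the worst-case exponent $2$.

## 3. Why the ranking reverses

**Importance at the ends.** The following informal calculation, with unit weights, summarizes the proof. Splitting on the two levels of $Z_1$ gains about $vn\rho^2$, which tends to zero. A null binary predictor gains only about $\rho$, up to logarithms, so without noise $Z_1$ wins. After jittering, a column whose largest or smallest entry belongs to a case can cut off that case and gain about one. The tree therefore removes cases one at a time.

Each case is extreme in about $2d/n$ columns, and these share its credit. A case with $z_{ij}=z$ is extreme in column $j$ with probability about $1/(n\pi_z)$. If $k_{jz}$ cases have $z_{ij}=z$, then
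$$
\Phi_n(j)\approx\frac1d\cdot\frac12\Big(\frac{k_{j0}}{n\pi_0}+\frac{k_{j1}}{n\pi_1}\Big).
$$
Jittered MDI thus measures the unweighted average of the two case rates. A real association can move this average below the prevalence.

**Jitter strength.** Every $\delta<1/2$ gives the same distribution of ranks, so reducing the noise does not reduce the effect.

**Number of trees.** By Hoeffding's inequality, a forest of at least $d^2n^2$ trees approximates all the $\Phi_n(j)$ to within $\log n/(dn)=o(\rho/d)$, with probability tending to one. The ranking conclusions of the three theorems hold for such forests.

With $o(d/(\kappa\log n))$ trees in the mixed design, Theorem 2.4 shows that with high probability no tree uses the relevant predictor. Out-of-bag corrections that rescore existing splits (Li et al., 2019; Zhou and Hooker, 2021) then also give it zero importance.

**Coarsening.** The number of splits can also be equalized by reducing it. Thresholding each $X_j$ at its $\pi_0$-quantile turns the mixed design into the binary design. By Theorem 2.1, a forest with $c>0$ then ranks $Z_1$ first. The data in Theorem 2.4 therefore contain enough information to identify $Z_1$.

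## 4. Discussion

Our results are consistent with the theorems of Li and Melikechi (2026), but they limit what can be added to them. Jittering makes independent null predictors comparable, yet it admits no general guarantee that a detectable relevant predictor scores as well as they do. In the mixed design, no other treatment of the categorical column alone brings it to the top.

The results are asymptotic and specific to rare outcomes. For fully grown trees without noise, we prove that $Z_1$ lies in a vanishing top fraction, not that it is first. Proposition 2.5 concerns the root split rather than the final ranking. We have not analyzed boosting, or deep trees with fewer than $n$ candidates per node.

## References

Boulesteix, A.-L., Bender, A., Lorenzo Bermejo, J. and Strobl, C. (2012). Random forest Gini importance favours SNPs with large minor allele frequency: impact, sources and recommendations. *Briefings in Bioinformatics* 13, 292–304.

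Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99, 75–118.

Li, J. and Melikechi, O. (2026). Just add noise: Debiasing tree-based variable importance in mixed data. arXiv:2609.14083.

Li, X., Wang, Y., Basu, S., Kumbier, K. and Yu, B. (2019). A debiased MDI feature importance measure for random forests. *Advances in Neural Information Processing Systems* 32.

Phelps, N., Lizotte, D. J. and Woolford, D. G. (2025). Analyzing decision tree bias towards the minority class. arXiv:2501.04903.

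Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics* 8, 25.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Zhou, Z. and Hooker, G. (2021). Unbiased measurement of feature importance in tree-based methods. *ACM Transactions on Knowledge Discovery from Data* 15.

arXiv:2612.38959. When independent noise outranks correlated signal: Max-selection bias in random forests.

arXiv:2612.41815. Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings.

---

# Supplementary material

Throughout, $n$ is sufficiently large. Constants depend only on the fixed parameters. All $o(1)$ terms are deterministic and uniform over rows, columns and preprocessings.

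Call an event $\Omega$ *likely* if $\mathbb P(\Omega^c)=O(n^{-\nu-3})$. Markov's inequality then gives
$$
\mathbb P(\Omega^c\mid\mathcal S)\le n^{-\nu-2}\quad\text{with probability tending to one.} \tag{S1}
$$
Since $0\le\Gamma_j\le n$, when (S1) holds the complement of $\Omega$ contributes at most $1/(dn)$ to each $n\Phi_n(j)$.

Let $I$ be the set of rows of positive weight, and let $N=|I|$. It is likely that $N\ge n/2$ and $\max_iw_i\le\log n$. For the bootstrap, these follow from the bounded differences inequality and from $\mathbb P(w_i\ge h)\le1/h!$, respectively.

## S1. Proofs of the positive results

### S1.1. Proof of Theorem 2.1

If $c>0$, choose $D$ with $\max(\pi_0,\pi_1)^D<c/2$. If $c=0$, put $D=1$. Consider the cells $t$ obtained by fixing at most $D$ predictors. There are at most $(2d+1)^D$ of them, and their probabilities are bounded below by a constant.

Condition on weights bounded by $\log n$. The inequalities of Hoeffding and Bernstein show that it is likely that, for all these cells,
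$$
|n_t-n\mathbb P(t)|\le\sqrt n\log^2n,\qquad |s_t-n\mathbb P(t,Y=1)|\le\sqrt\kappa\log^2n .
$$
Hence $\bar y_t=\mathbb E[Y\mid t]+O(\rho\kappa^{-1/2}\log^2n)$.

The two children of a split on a null predictor have the same population mean. By (1), every such split at depth less than $D$ has gain $O(\rho\log^4n)$. The root split on $Z_1$ has gain
$$
(1+o(1))\,vn\rho^2=(1+o(1))\,v\kappa\rho. \tag{S2}
$$
Thus $Z_1$ wins at the root whenever it is a candidate. Up to this point we have used only that $0<\alpha<1$ and that $d$ is polynomial in $n$. Since $Z_1$ is a candidate with probability $m/d$, (S1) gives the lower bound on $\Phi_n(1)$.

Suppose $c>0$. Each split fixes a new predictor, so nodes at depth $D$ have weight below $cn$ and are leaves. There are fewer than $2^D$ internal nodes, and $j$ is a candidate at each with probability $m/d$. With probability tending to one,
$$
\max_{j\ge2}n\Phi_n(j)=O\big((m/d)\rho\log^4n\big)+1/(dn)=o\big((m/d)\kappa\rho\big).
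$$

Suppose $c=0$. The gains in a tree sum to at most its total case weight, and $\mathbb Ew_i=1$. So $\sum_jn\Phi_n(j)$ is at most the number of cases, which is $O_p(\kappa)$. Dividing by $n\Phi_n(1)$ shows that $O_p(d/(m\rho))$ predictors score at least $\Phi_n(1)$. ∎

### S1.2. Proof of Proposition 2.5

The split between the two levels is available with or without jittering. By (S2), its gain is $(v+o_p(1))n^{1-2\alpha}$.

Condition on the null columns and on weights bounded by $\log n$. The responses remain i.i.d. Bernoulli$(\rho)$. By Hoeffding's inequality, it is likely that $|s_Q-\rho n_Q|\le\sqrt{n_Q}\log^2n$ for every initial or final segment $Q$ of every null column. Every root split on a null column then has gain at most
$$
\sum_{Q\in\{P,\,I\setminus P\}}\frac{(s_Q-\rho n_Q)^2}{n_Q}\le2\log^4n=o(n^{1-2\alpha}).\qquad∎
$$

## S2. The structure of a tree

### S2.1. Additional setup and notation

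This section and the next assume (2) and treat Theorems 2.2 and 2.4 together. Trees depend only on ranks, so in the mixed design we may assume that each $X_j$ is a Bernoulli$(\pi_1)$ variable $Z_j$ jittered once. In both settings, a single tree then sees jittered null columns and a preprocessed first column. We use two facts repeatedly.

- Given the raw and preprocessed first column, the responses, the weights and the node permutations, the null columns order $I$ independently and uniformly.
- Given everything except the responses, the $y_i$ are independent, with success probabilities at most $\bar r\rho$, where $\bar r=\max(r_0,r_1)$.

Break ties in column 1 by row index, so that every column orders $I$. The *depth* of a row from an end of a column is its rank counted from that end. Rows of depth one are *end rows*, and $H_{ij}$ is the event that $i$ is an end row of column $j$.

Put $L=\lceil\log^2n\rceil$ and $\eta=1/\log n$. The *fringe* $F_j$ is the set of rows within depth $L$ of either end of column $j$. A column is *crowded* if its fringe contains at least two cases. By the second fact above, each column is crowded with probability $O(L^2\rho^2)$, independently of the node permutations.

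The *main path* starts at the root and always follows the child of larger weight. Let $\sigma_\ell$ be the permutation used at its $\ell$th node, and let $\sigma_\ell'$ be the one used at the lighter child of that node. All these permutations may be drawn in advance. Let $\mathcal D$ be the set of candidates of $\sigma_1,\dots,\sigma_{\lfloor2\kappa\rfloor}$, so that $|\mathcal D|\le2\kappa m$.

Finally, let $\mathcal C$ be the set of cases in $I$, and define
$$
M_j=\mathcal C\cup\bigcup_{\substack{j'\in\mathcal D\setminus\{1,j\}\\ j'\text{ crowded}}}F_{j'},\qquad M=M_1\cup F_1 .
$$
We will see that $M$ contains every row that leaves the main path.

### S2.2. A likely event

**Lemma S2.1** (Regularity of the columns). *There is a constant integer $A$ such that the intersection $\Omega$ of the following events is likely.*

**(E1)** *We have $N\ge n/2$, $\max_iw_i\le\log n$, and at most $2\kappa$ cases. For all $j$ and $z$, the number $N_{jz}$ of rows in $I$ with $z_{ij}=z$ is $(1\pm\eta)\pi_zN$. The number $k_{jz}$ of cases in the full sample with $z_{ij}=z$ is $(1\pm\eta)\pi_z\kappa$ for $j\ge2$, and is at most $(r_z+\eta)\pi_z\kappa$ for $j=1$.*

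**(E2)** *$|M|\le3\kappa$.*

**(E3)** *For every column $j$, each of its ends, and every integer $h>A$, fewer than $h$ rows of $M_j$ have depth at most $h^2L$.*

**(E4)** *For every $i\in\mathcal C$, the number of null columns with end row $i$ is $(1\pm\eta)2d/N$, and so is the number of uncrowded ones. For each $\ell\le2\kappa$, some null candidate of $\sigma_\ell$ has end row $i$.*

**(E5)** *Let $P\subseteq I$ be any impure set with at most $L$ rows and at most $A$ cases. At least $d/(2L^A)$ null columns separate its cases from its controls. For each $\ell\le2\kappa$, one of them is a candidate of $\sigma_\ell'$.*

*Proof.* (E1) follows from the bounds on the weights and Chernoff's inequality.

For (E2), (E4) and (E5), condition on the node permutations and on responses and weights with $N\ge n/2$ and $|\mathcal C|\le2\kappa$. The null columns are independent uniform orders.

Each is crowded with probability $O(L^2\rho^2)$. The expected number of crowded null columns in $\mathcal D$ is therefore $O(\kappa m\rho^2L^2)=o(\kappa/L)$, because $m\rho^2\le n^{\mu-2\alpha}$. By Chernoff's inequality, it is likely that there are at most $\kappa/(4L)$ of them. Then $|M|\le2\kappa+\kappa/2+2L$, which gives (E2).

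A null column has end row $i$ with probability $2/N$, and given this it is crowded with probability $O(L\rho)=o(\eta)$. Both $d/n$ and $m/n$ grow polynomially, so Chernoff's inequality and a union bound give (E4).

A null column separates a set $P$ as in (E5) with probability at least $L^{-A}$. There are at most $(n+1)^L$ such sets, while $mL^{-A}$ grows polynomially. The same argument gives (E5), for any fixed $A$.

It remains to prove (E3). Under the conditioning above, and given also the first column, the law of $M_1\setminus\mathcal C$ is invariant under permutations of the controls in $I$. There are at least $n/2-2\kappa$ such controls. For any fixed set $Q$ of them,
$$
\mathbb P\big(Q\subseteq M_1,\ |M_1|\le3\kappa\big)\le(7\rho)^{|Q|}. \tag{S3}
$$
Now fix $h$ positions in column 1 and sum over which of them hold cases. The probability that (E1) and (E2) hold and all $h$ rows lie in $M_1$ is at most $((\bar r+7)\rho)^h$. For $j\ge2$, the order of column $j$ is uniform and independent of $M_j$, so the corresponding probability is at most $(6\rho)^h$.

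Under (E2), only $h\le3\kappa$ can violate (E3). The probability that (E1) and (E2) hold but (E3) fails is thus at most
$$
2d\sum_{A<h\le3\kappa}\binom{h^2L}{h}\big((\bar r+7)\rho\big)^h\le2d\sum_{h>A}\big(3e(\bar r+7)L\kappa\rho\big)^h .
$$
Since $\kappa\rho=n^{1-2\alpha}$, this is $O(n^{-\nu-3})$ for large enough $A$. ∎

Taking $h=A+1$ in (E3) shows that every fringe contains at most $2A$ cases.

### S2.3. Splits along the main path

At an internal node $t$, let $G(t)$ be the gain of the chosen split. Let $J(t)$ be the set of all columns, candidates or not, whose best split at $t$ induces the chosen partition.

**Lemma S2.2** (Shape of the tree). *Assume $\Omega$. Let $t$ be an impure node on the main path, and let $w^*$ be the largest weight of a case in $t$. Call a split of $t$ strong if its gain is at least $w^*/2$.*

**(a)** *Let $P$ be the lighter side of a strong split along column $j$, and let $a$ be its number of cases. Then $P$ lies within depth $L$ of one end of column $j$, and*
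$$
1\le a\le A,\qquad |P|\le4a^2\log n,\qquad G(t,P)\le2s_P.
$$
*If $i$ is the only case in $P$, then either $P=\{i\}$ or $G(t,P)<G(t,\{i\})$.*

**(b)** *The node $t$ is split, and the chosen split is strong. Either its lighter side is a single case, or that side contains at least two cases and the splitting column is a crowded member of $\mathcal D$.*

**(c)** *If the lighter side is $\{i\}$, then $G(t)=(1+o(1))w_i$, and $J(t)$ contains every uncrowded null column with end row $i$.*

**(d)** *The lighter child $P$ is either a leaf or is split into two pure nodes. In the latter case, $1/2\le G(P)\le s_P$ and $|J(P)|\ge d/(2L^A)$.*

*Proof.* We use induction along the main path. Each earlier split removed a case, so $t$ is the $\ell$th node for some $\ell\le2\kappa$. All removed rows lie in $M$. Hence
$$
n_t\ge n-3\kappa\log n,\qquad \bar y_t\le3\rho\log n,\qquad n\bar y_t^2=o(1).
$$
A fringe has at most $2A$ cases, so by (a) any one column has removed at most $16A^2\log n$ rows. For any $j$, the rows removed by columns other than $1$ and $j$ lie in $M_j$. Thus at most $32A^2\log n$ removed rows lie outside $M_j$.

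(a) Since $n_P\le n_t/2$, formula (1) gives
$$
G(t,P)\le2\max\{s_P^2/n_P,\ n_P\bar y_t^2\}. \tag{S4}
$$
The second term is $o(1)$. A strong split therefore satisfies $w^*/2\le G(t,P)\le2s_P^2/n_P\le2s_P$. Using $s_P\le aw^*$, we obtain $a\ge1$ and $|P|\le n_P\le4a^2\log n$.

The set $P$ consists of the rows of $t$ within some depth $D$ of one end. Let $h\ge a$ be the number of rows of $M_j$ within that depth. Every row within that depth is in $P$ or has been removed, so
$$
D\le|P|+h+32A^2\log n\le(5h^2+32A^2)\log n .
$$
If $h>A$, then $D\le37h^2\log n\le h^2L$, contradicting (E3). Hence $a\le h\le A$ and $D\le37A^2\log n\le L$.

For a single case,
$$
G(t,\{i\})=\frac{w_i(1-\bar y_t)^2}{1-w_i/n_t}=(1+O(\rho\log n))\,w_i, \tag{S5}
$$
and the middle expression increases with $w_i$. If $P$ consists of $i$ and at least one control, then $w_i+1\le n_P\le4\log n$. In that case
$$
G(t,P)\le\frac{w_i^2}{(w_i+1)(1-n_P/n_t)}\le w_i\Big(1-\frac1{1+\log n}\Big)\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)<G(t,\{i\}).
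$$

(b) We have $n_t\ge cn$. By (E4), some candidate can cut off a case of weight $w^*$ by itself. The chosen gain is at least the gain of that split, so the chosen split is strong. By (a) and the monotonicity in (S5), its lighter side cannot consist of one case together with controls. If that side has two or more cases, they lie in the fringe of the splitting column, which is therefore crowded. This column is a candidate of $\sigma_\ell$, so it belongs to $\mathcal D$.

(c) The gain is given by (S5). A null column with end row $i$ offers the split $\{i\}$, so its best split is strong. If the column is uncrowded, $i$ is the only case in its fringe. By (a), its best split is $\{i\}$.

(d) If $P$ is split, it is impure, and (E5) applies to it. Some candidate separates its cases from its controls. This is the unique partition of maximal gain, so it is chosen, and every column offering it belongs to $J(P)$. Its gain is $s_P(n_P-s_P)/n_P\in[1/2,s_P]$. ∎

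### S2.4. Sharing credit among tied columns

Define
$$
\widetilde\Gamma_j=\sum_{t\text{ internal}}G(t)\,\frac{\mathbf 1(j\in J(t))}{|J(t)|}.
$$

**Lemma S2.3** (Equal shares). *Given everything except the node permutations, $\Gamma_j$ and $\widetilde\Gamma_j$ have the same expectation. This remains true if both sums are restricted to nodes on the main path, or to nodes off it.*

*Proof.* Condition also on the permutations at the ancestors of $t$, and group the columns by the partition that their best split induces. Relabeling columns within a group preserves the law of the permutation at $t$ and leaves the chosen partition unchanged. Given that partition, the splitting column is therefore uniform on $J(t)$. Sum over nodes. ∎

## S3. Proofs of the main results

Write $\Omega_0$ for the event (E1).

### S3.1. Upper bound for the relevant predictor

**Lemma S3.1.** *There are random variables $R_n\ge0$ with $\mathbb ER_n=o(\kappa/d)$ such that*
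$$
n\Phi_n(1)\le(1+o(1))\,\mathbb E\Big[\mathbf 1_{\Omega_0}\frac{N}{2d}\sum_{i\in\mathcal C}w_i\mathbf 1(H_{i1})\,\Big|\,\mathcal S\Big]+R_n .
$$

*Proof.* We divide $\Gamma_1$ into three parts and replace the first and third by their shared versions, using Lemma S2.3. Every resulting sum is at most $n$, so $\Omega^c$ contributes $o(\kappa/d)$ in expectation. We bound each part on $\Omega$.

*Nodes off the main path.* By Lemma S2.2, such nodes are split only when their cases lie in the fringe of a crowded column of $\mathcal D$. Their shared contribution is at most
$$
\frac{2L^A}{d}\cdot2A\log n\cdot\#\{j\in\mathcal D:j\text{ crowded}\}.
$$
Its expectation is $O\big((\kappa/d)\,m\rho^2L^{A+2}\log n\big)=o(\kappa/d)$.

*The main path when column 1 is crowded.* By Lemma S2.2(a), the actual gains of column 1 sum to at most $4A\log n\cdot\mathbf 1(1\in\mathcal D)$. Being crowded is independent of $\mathcal D$, and $\mathbb P(1\in\mathcal D)\le2\kappa m/d$. The expectation is $O\big((\kappa/d)\,m\rho^2L^2\log n\big)=o(\kappa/d)$.

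*The main path when column 1 is uncrowded.* If $1\in J(t)$, parts (a) and (b) of Lemma S2.2 show that the lighter side is $\{i\}$, where $i$ is the only case in $F_1$. This happens at most once. By part (c) and (E4), the shared contribution is at most $(1+o(1))w_iN/(2d)$.

If $H_{i1}$ holds, this is covered by the main term. Otherwise, an end row of column 1 is a control that was removed earlier, so it lies in $M_1\setminus\mathcal C$. The fringe $F_1$ contains a case with probability $O(L\rho)$. By (S3), this second possibility has probability $O(L\rho^2)$. It contributes $O\big((n/d)L\rho^2\log n\big)=o(\kappa/d)$ in expectation. ∎

### S3.2. Lower bound for the null predictors

Let $\mathcal F$ be generated by everything except the noise in the null columns. In particular, it determines $\Omega_0$, $\mathcal C$, $\mathcal D$, $F_1$ and all the $z_{ij}$. Given $\mathcal F$, the null columns are independent, and each is uniformly ordered within its two levels. On $\Omega_0$,
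$$
\mathbb P(H_{ij}\mid\mathcal F)=1/N_{j,z_{ij}}\qquad(i\in I,\ j\ge2). \tag{S6}
$$

**Lemma S3.2.** *For $j\ge2$ and $i\in\mathcal C\setminus F_1$, there are events $B_{ij}$ such that $\mathbb P(B_{ij}\mid H_{ij},\mathcal F)=o(1)$ on $\Omega_0$, and, on $\Omega$,*
$$
\widetilde\Gamma_j\ge(1-o(1))\frac{N}{2d}\sum_{i\in\mathcal C\setminus F_1}w_i\,\mathbf 1(H_{ij}\setminus B_{ij}). \tag{S7}
$$

*Proof.* Let $U$ count the null columns $j'\ne j$ that have $i$ in their fringe and are either crowded or have an end row in $(M_{j'}\cup F_1)\setminus\mathcal C$. Let $B_{ij}$ be the union of three events:

1. Column $j$ is crowded.
2. Row $i$ lies in the fringe of a crowded column of $\mathcal D\setminus\{1,j\}$.
3. $U>\eta d/n$.

Condition on $\mathcal F$ and $H_{ij}$, and assume $\Omega_0$. The first event has probability $O(L\rho)$.

In any other null column $j'$, two specified rows occupy two specified positions with probability $O(n^{-2})$. So $j'$ is crowded and has $i$ in its fringe with probability $O(L^2\rho/n)$. The second event therefore has probability $O(\kappa mL^2\rho/n)=O(m\rho^2L^2)$.

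The set $M_{j'}\cup F_1$ is conditionally independent of column $j'$. Its expected size is at most $2\kappa+4L+O(\kappa m\rho^2L^3)=O(\kappa)$. Hence $U$ has conditional mean $O(dL^2\rho/n)$, and the third event has probability $O(L^2\rho/\eta)$. All three bounds are $o(1)$.

Now assume $\Omega$ and $H_{ij}\setminus B_{ij}$. By Lemma S2.2(b), every case eventually leaves the main path. Row $i$ is in the fringe of no crowded column of $\mathcal D$, so it leaves alone, at some node $t$. By Lemma S2.2(c), $j\in J(t)$ and $G(t)=(1+o(1))w_i$.

Consider a null column $j'\in J(t)$ of which $i$ is not an end row. Then $i\in F_{j'}$, and the end row on that side has already been removed. If $j'$ is uncrowded, that row is a control removed by another column, so it lies in $(M_{j'}\cup F_1)\setminus\mathcal C$. Whether or not $j'$ is crowded, it is therefore counted by $U$. By (E4),
$$
|J(t)|\le1+(1+\eta)\frac{2d}{N}+\frac{\eta d}{n}=(1+o(1))\frac{2d}{N}.
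$$
Distinct cases $i$ correspond to distinct nodes $t$, and summing their contributions gives (S7). ∎

### S3.3. Proof of Theorem 2.2

Here $\mathcal S$ is the unjittered data. With probability tending to one, it satisfies (S1) and the bounds on $k_{jz}$ in (E1). Fix such data.

Given the weights, a row $i\in I$ is an end row of the jittered first column with probability $1/N_{1,z_{i1}}$ on $\Omega_0$. Lemma S3.1 and $\mathbb Ew_i=1$ give
$$
n\Phi_n(1)\le\frac{1+o(1)}{2d}\sum_{z}\frac{k_{1z}}{\pi_z}+R_n\le\Big(\frac{r_0+r_1}{2}+o(1)\Big)\frac\kappa d+R_n .
$$
Markov's inequality gives $R_n=o_p(\kappa/d)$, which proves the first claim.

Now let $j\ge2$. On $\Omega_0$, the right side of (S7) is at most $n\log n/d\le1$, since a column has two end rows. We may thus integrate it over $\Omega_0$ instead of $\Omega$, at a cost of at most $n^{-\nu-2}$. Lemmas S2.3 and S3.2, together with (S6), yield
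$$
n\Phi_n(j)\ge\frac{1-o(1)}{2d}\,\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_{i\in\mathcal C\setminus F_1}\frac{w_i}{\pi_{z_{ij}}}\,\Big|\,\mathcal S\Big]-n^{-\nu-2}.
$$
Restoring the rows of $F_1$ changes the expectation by $O(L\log n)=o(\kappa)$. Removing the indicator changes it by $O(n^{-\nu-1})$. Therefore, simultaneously for all $j\ge2$,
$$
n\Phi_n(j)\ge\frac{1-o(1)}{2d}\Big(\sum_z\frac{k_{jz}}{\pi_z}-o(\kappa)\Big)=(1-o(1))\frac\kappa d .\qquad∎
$$

### S3.4. Proof of Theorem 2.4

Each of the two end rows of column 1 is a case with probability at most $\bar r\rho$. Lemma S3.1 therefore gives
$$
\mathbb E\,\Gamma_1=n\,\mathbb E\,\Phi_n(1)=O(\kappa\log n/d).
$$
On $\Omega$, every split has gain at least $1/2$, by Lemma S2.2. A tree thus uses column 1 with probability at most $2\,\mathbb E\Gamma_1+\mathbb P(\Omega^c)$. This proves the first claim.

Call a null column $j$ *lucky* if the row $i(j)$ holding its largest value in the full sample is a case. Given the responses, the null columns are lucky independently, each with probability equal to the sample prevalence. Since $\kappa$ and $d\rho$ diverge, there are $(1+o_p(1))d\rho$ lucky columns.

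Let $V_j$ be the event that $j$ is lucky, $i(j)\in I$, and $\widetilde\Gamma_j<n/(8d)$. On $V_j$, the row $i(j)$ is an end row of column $j$. On $\Omega\cap V_j$, inequality (S7) and $N\ge n/2$ force either $i(j)\in F_1$ or $B_{i(j),j}$. By (S6) and Lemma S3.2,
$$
\mathbb P(V_j)\le\mathbb P(\Omega^c)+O(L/n)+o(\kappa/n)=o(\rho).
$$
By Markov's inequality, only $o_p(d\rho)$ columns satisfy $\mathbb P(V_j\mid\mathcal S)>1/10$.

For every other lucky column, $\mathbb P(i(j)\in I\mid\mathcal S)\ge1-1/e>3/5$. Hence $\widetilde\Gamma_j\ge n/(8d)$ with conditional probability at least $1/2$, and Lemma S2.3 gives $\Phi_n(j)\ge1/(16d)$. This proves the second claim. The ranking statement follows because $\Phi_n(1)=O_p(\rho\log n/d)=o_p(1/d)$. ∎

## S4. Proof of Proposition 2.3

The statement without jittering follows from the root comparison in Section S1.1.

For the other statement, condition on data satisfying (E1) with unit weights, an event that is likely in this regime too. The jittered columns are then independent. Put $\lambda_j=\sum_zk_{jz}/N_{jz}$, so that
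$$
\lambda_1\le(r_0+r_1+o(1))\rho,\qquad\lambda_j=(2+o(1))\rho\quad(j\ge2).
$$
There is a constant $K$ such that any $s$ specified positions of a column all hold cases with probability at most $(K\rho)^s$. This remains true given that one other position holds a case.

Set $R=\lceil(1+1/(d\rho))\log^2n\rceil$. The assumptions on $\alpha$ and $\nu$ give
$$
\kappa\rho R\to0,\qquad \rho R(1+d\rho)\to0. \tag{S8}
$$
Let $g_u$ be the gain of a root split whose lighter side has $u$ rows and exactly one case. By (1), on $1\le u\le4R$ the sequence $g_u$ is strictly decreasing and equals $(1+o(1))/u$. By (S4) and (S8), if a split has gain at least $g_R$ and $s$ cases on its lighter side, then that side has $u\le4Rs^2$ rows and the gain is at most $2s^2/u$.

*Splits with several cases.* Call a column *dense* if, for some $2\le s\le2\kappa$, at least $s$ cases lie within depth $4Rs^2$ of its two ends combined. By (S8), this has probability at most
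$$
\sum_{s=2}^{\lfloor2\kappa\rfloor}\binom{8Rs^2}{s}(K\rho)^s\le\sum_{s=2}^{\lfloor2\kappa\rfloor}(8eK\rho Rs)^s=O(\rho^2R^2).
$$
Given a case at a specified position, the same union bound with $s-1$ further cases gives $O(\rho R)$.

The $s$th case from a given end has depth $u$ with probability at most $\binom{u-1}{s-1}(K\rho)^s$. Consider splits with gain at least $g_R$ and at least two cases on the lighter side. Their contribution to $\mathbb E[\Gamma_1\mid\mathcal S]$ is at most
$$
2\sum_{s=2}^{\lfloor2\kappa\rfloor}\sum_{u=s}^{4Rs^2}\frac{2s^2}{u}\binom{u-1}{s-1}(K\rho)^s\le4K\rho\sum_{s=2}^{\lfloor2\kappa\rfloor}s^2(8eK\rho Rs)^{s-1}=O(\rho^2R). \tag{S9}
$$

*Splits with one case.* A column that is not dense and has a case at depth $u\le R$ has best gain $g_u$. For a null column $j$, this event has probability $(1-o(1))\lambda_j$, uniformly in $u$. In particular, the probability that no null column reaches gain $g_R$ is at most
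$$
(1-\rho R)^{d-1}\le e^{-(\log^2n)/2}. \tag{S10}
$$
Conversely, suppose that the best split of column 1 has one case on its lighter side and gain at least $g_R$. Since $g_u$ is decreasing, that gain is $g_u$, where $u\le R$ is the depth of the case. For each $u$, this has probability at most $\lambda_1$. Including dense configurations, column 1 reaches gain $g_R$ with probability $O(\rho R)=o(1)$.

*Comparison.* Fix $j\ge2$. Let $\psi_j(u)$ be the probability that a column with best gain $g_u$ beats all columns other than $1$ and $j$, with ties broken uniformly. Put $S_j=\sum_{u\le R}g_u\psi_j(u)$. Independence of the columns, (S9) and (S10) give
$$
n\Phi_n(1)\le\lambda_1S_j+O(\rho^2R),\qquad n\Phi_n(j)\ge(1-o(1))\lambda_jS_j .
$$
The estimates above, applied with $R$ replaced by $1$, show that a column exceeds gain $g_1$ with probability $O(\rho^2)$ and reaches it with probability $O(\rho)$. Since $d\rho^2\to0$, Markov's inequality shows that with probability at least $1/2$, no column exceeds $g_1$ and only $O(d\rho)$ columns reach it. Thus $S_j\ge g_1\psi_j(1)\ge c'/(1+d\rho)$ for a constant $c'>0$.

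By (S8), $\rho^2R=o(\rho S_j)$ uniformly in $j$. Hence
$$
\max_{j\ge2}\frac{\Phi_n(1)}{\Phi_n(j)}\le\frac{r_0+r_1}{2}+o(1).\qquad∎
$$
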